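# SAMPLING MEAN-FIELD PREDICTORS: A SECOND-MOMENT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the sampling-complexity theorem of Park & Kong (2026), which bounds the probability that $N$ graphon-interacting predictors are far from their mean-field limit in the 2-Wasserstein distance. After the classical coupling with independent copies, the proof estimates one mean and one variance and applies Chebyshev's inequality. The mean comes from a single test function and Plancherel's theorem. No exponential moments, multiscale transport plans or quoted rates for empirical measures are used. In dimension $d\le4$ we obtain the stated inequality for every $N$ and every tolerance $\epsilon$. For $d\ge5$ we obtain it for $\epsilon\gtrsim N^{-2/d}$, and we show that it is false without a restriction of this order.

## 1 INTRODUCTION

Mean-field models describe a large interacting population through the law of one representative member. Park & Kong (2026) apply this idea to forecasting: each past observation starts a controlled diffusion, the diffusions interact through a graphon, and their average is the prediction. Only finitely many diffusions can be simulated, so the central guarantee of the method is a concentration inequality for the sampled system. Its proof uses square-exponential moments, Gaussian linearization, a partition of the time axis and an imported concentration theorem. Yet the resulting bound contains a term of order $1/(\epsilon\sqrt N)$, which suggests a question: *can the whole inequality be proved with means and variances alone?*

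We show that it can. The key observation is that the displacement $y-x$ of an optimal transport plan is a Lipschitz gradient when viewed as a function of the midpoint $(x+y)/2$. This turns the transport cost into the integral of a function with bounded second derivatives, which Fourier analysis handles directly. The paper makes two contributions:

- We prove a sharper inequality from textbook facts. The same argument covers random and grid labels, and it needs no dissipativity.
- We recover the inequality of Park & Kong without restriction for $d\le4$. For $d\ge5$ we determine, up to a constant factor, the threshold above which it holds.

**Problem Setup.** Let $\nu_t^N$ be the empirical measure of the sampled predictors in $\mathbb R^d$, and let $\hat\mu_t$ be its mean-field limit. Proposition 4.1 of Park & Kong (2026), restated in their appendix as Proposition 4.2, asserts that

$$
\sup_{t\le T}\mathbb P\big[\mathcal W_2^2(\nu_t^N,\hat\mu_t)\ge\epsilon\big]\le
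\mathfrak A\left(\frac{e^{-N\epsilon^2/4\mathfrak c}}{\epsilon^2}+\frac1{72^4\epsilon\sqrt N}+\frac{e^{-N\epsilon}}N\Big(1-\frac{128w\mathfrak h}N\Big)^{-d/8}\right)\tag{1}
$$

for some constants $\mathfrak A,\mathfrak c,w>0$, where $\mathfrak h$ is the cut norm of the graphon. This is the theorem we treat. Their analysis of the training algorithm is a separate matter and is not used.

## 2 MEAN-FIELD PREDICTORS AND THEIR SAMPLES

Rescale the label interval to $[0,1]$ and fix the trained control $\alpha=\alpha(t,x)$. For label–state pairs $z=(u,x)$ and $z'=(v,y)$, we combine the drift $b$, the graphon $W_\alpha$ and the interaction $\psi_\alpha$ into one kernel:

$$k_t(z,z'):=b(t,x,\alpha)+W_\alpha(u,v)\,\psi_\alpha(x,y).$$

Let $p$ be the joint law of a label and its observation.

**Definition 2.1.** *(Mean-field Predictor) The process $Z(t)=(U,X(t))$ starts from $Z(0)\sim p$ and solves*

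$$dX(t)=\int k_t(Z(t),z')\,\rho_t(dz')\,dt+\sigma_t\,dB(t),\qquad \rho_t=\mathrm{Law}(Z(t)),\tag{2}$$

*where $B$ is a Brownian motion independent of $Z(0)$. We set $\hat\mu_t:=\mathrm{Law}(X(t))$.*

Conditioning on $U=u$ gives the graphon SDE of Park & Kong, with law $\nu_u(t)$. Thus $\hat\mu_t=\mathbb E_u[\nu_u(t)]$, as in their Eq. (7).

**Definition 2.2.** *(Sampled Predictors) Let $(U_i,Y_i,y_i)$, $i\le N$, be independent triples with $\frac1N\sum_i\mathrm{Law}(U_i,Y_i)=p$. Let $B_i$ be Brownian motions independent of each other and of the triples. With $Z_i(t):=(\lceil NU_i\rceil/N,\,X_i(t))$, the sampled system is*

$$dX_i(t)=\frac1N\sum_jk_t(Z_i(t),Z_j(t))\,dt+\sigma_t\,dB_i(t),\qquad X_i(0)=y_i.\tag{3}$$

*Its empirical measure and its initial bias are*

$$\nu_t^N:=\frac1N\sum_i\delta_{X_i(t)},\qquad \beta_N:=\frac1N\sum_i\mathbb E|y_i-Y_i|^2.$$

This definition contains both sampling schemes that appear in Park & Kong (2026).

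*(A) Random Labels.* Their Algorithm 1 draws $(U_i,Y_i)$ independently from $p$ and takes $y_i=Y_i$. Here $\beta_N=0$.

*(B) Grid Labels.* Their proof uses the labels $i/N$, which discretize the uniform label law, and independent initial values $y_i\sim\nu_{i/N}(0)$. To obtain this scheme, draw $(U_i,Y_i)$ from $p$ conditioned on $U_i\in(\frac{i-1}N,\frac iN]$, and couple $y_i$ optimally with $Y_i$. Convexity of $\mathcal W_2^2$ gives

$$\beta_N\le\int_0^1\mathcal W_2^2\big(\nu_{\lceil Nu\rceil/N}(0),\nu_u(0)\big)\,du.$$

Any grid scheme needs some continuity in $u$, and their Eqs. (77) and (98) rely on it. Under the usual condition that $u\mapsto\nu_u(0)$ is piecewise Lipschitz (Bayraktar & Wu, 2023), we have $\beta_N=O(1/N)$.

Like the original proof, we work in continuous time. Section A.4 adds the Euler–Maruyama step.

## 3 SAMPLING COMPLEXITY

We assume that the kernel is Lipschitz and that the observations have a finite moment of order $d+5$, with all bounds given by a constant $L$. Section A.2 states these assumptions and locates them in the original proof. Define

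$$r_N:=\begin{cases}N^{-1/2},&d\le3,\\ \sqrt{\log(eN)/N},&d=4,\\ N^{-2/d},&d\ge5.\end{cases}$$

**Proposition 3.1.** *(Second-moment Bound) There is $K=K(d,L,T)\ge1$ such that, for all $N\ge1$ and $\epsilon\ge K(r_N+\beta_N)$,*

$$\sup_{t\le T}\mathbb P\big[\mathcal W_2^2(\nu_t^N,\hat\mu_t)\ge\epsilon\big]\le\frac KN\Big(\frac1{\epsilon^2}+\frac1\epsilon\Big)\le\frac{2K}{\epsilon\sqrt N}.\tag{4}$$

Above the threshold, the middle term of (1) therefore suffices by itself, and for fixed $\epsilon$ the decay improves from $N^{-1/2}$ to $N^{-1}$. Below the threshold, and for $d\le4$, suitable constants make the right-hand side of (1) at least one. This yields the original theorem.

**Proposition 3.2.** *(Sampling Complexity) Suppose that $\beta_N=O(r_N)$, as holds in scheme (A) and in scheme (B) with piecewise Lipschitz initial laws. There are constants $\mathfrak A,\mathfrak c,w,K'$, independent of $N$ and $\epsilon$, with the following properties.*

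1. *If $d\le4$, then (1) holds for all $N\ge1$ and all $\epsilon>0$.*
2. *If $d\ge5$, then (1) holds for all $N\ge1$ and all $\epsilon\ge K'N^{-2/d}$.*

The printed statement of Park & Kong carries no restriction. Their proof, however, takes $d\le4$ and $N\ge n_0\max(\epsilon^{-16},\epsilon)$ after their Eq. (98), a range contained in part 1. The restriction in part 2 cannot be removed by any proof.

**Proposition 3.3.** *(Sharpness) For each $d\ge5$ there is a dissipative Lipschitz model with Gaussian observations for which (1) fails at $\epsilon=N^{-2/d}/32$ for all large $N$, whatever the constants $\mathfrak A,\mathfrak c,w$.*

## 4 RELATED WORK

**Concentration for Mean-field Systems.** The coupling in Step 1 of our proof is classical (Sznitman, 1991) and was adapted to graphons by Bayraktar et al. (2023). Park & Kong (2026) follow the exponential-moment method of Bolley et al. (2007) and Bayraktar & Wu (2023). Bayraktar & Kim (2022) instead concentrate around the mean using transportation inequalities. Their $\mathcal W_2$ bound requires a quadratic transportation inequality for the initial laws and large $N$. The last three papers obtain exponential tails, which neither (1) nor our result claims.

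**Rates for Empirical Measures.** The shortest existing route to (1) that we know combines the coupling with Markov's inequality and the rate of Fournier & Guillin (2015), extended to non-identical laws by Bayraktar & Wu (2022, Lemma A.1). This settles $d\le3$, but the work then lies in the quoted rate, whose proof builds a transport plan across dyadic cubes and annuli. For $d=4$ that rate is $N^{-1/2}\log N$, too large by a factor $\sqrt{\log N}$ to give (1) for every $\epsilon$. Steps 2 and 3 below replace the dyadic construction and remove this factor, at the price of more moments than Fournier & Guillin need. Step 3 is a weighted, second-order version of the Fourier argument of Bobkov & Ledoux (2021) for $\mathcal W_1$. The short Fourier proof of Divol (2021) covers $\mathcal W_2$, but for densities bounded below on a torus. Step 4 adapts the Efron–Stein argument of del Barrio & Loubes (2019).

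**Wasserstein and Zolotarev Distances.** Step 2 is a form of Rio's inequality, which bounds $\mathcal W_2^2$ by four times the second Zolotarev distance. It is due to Rio (2009) on the line. Bołbotowski & Bouchitté (2025) proved it in $\mathbb R^d$ through a three-marginal duality theorem. We derive it directly from the parametrization of monotone sets by Minty (1962). Midpoints of optimal plans also appear in Kato & Wang (2026), in two-sample estimates that build on the Fournier–Guillin rate.

## 5 CONCLUSION

The sampling guarantee for mean-field predictors follows from three estimates. The interaction error has mean $O(1/N)$. The transport cost of the independent copies has mean $O(r_N)$, and it has variance $O(1/N)$. The dimension affects the rate only through $r_N$, which also explains why (1) needs a threshold when $d\ge5$.

# A APPENDIX

## A.1 MATHEMATICAL BACKGROUND

Besides Grönwall's inequality and Plancherel's theorem, we use three textbook facts.

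**Optimal Plans** (Villani, 2003, Theorem 2.12). Any two probability measures on $\mathbb R^d$ with finite second moments have a $\mathcal W_2$-optimal plan $\pi$. There is a proper lower semicontinuous convex function $\varphi$ such that $y\in\partial\varphi(x)$ for $\pi$-almost every $(x,y)$.

**Moreau Envelope** (Rockafellar, 1970, Theorem 31.5). For such a $\varphi$, the function $\Phi(s):=\min_x\{\varphi(x)+\frac12|s-x|^2\}$ is finite and differentiable. Each $s\in\mathbb R^d$ can be written uniquely as $s=x+y$ with $y\in\partial\varphi(x)$, and then $\nabla\Phi(s)=y$.

**Efron–Stein Inequality** (Boucheron et al., 2013, Theorem 3.1). Let $F$ be a square-integrable function of independent variables. Let $F^{(i)}$ be its value when the $i$-th variable is replaced by an independent copy. Then $\operatorname{Var}F\le\sum_i\mathbb E(F^{(i)}-F)_+^2$.

## A.2 ASSUMPTIONS

The coefficients $k$ and $\sigma$ are deterministic and Borel, and the following hold for some $L\ge1$.

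1. (**A1**). We have $|\sigma_t|\le L$ and $|k_t((u,x),(v,y))|\le L(1+|x|+|y|)$. The kernel is $L$-Lipschitz in each of $x,y$, and $L(1+|x|+|y|)$-Lipschitz in each of $u,v$.
2. (**A2**). We have $\int|y|^{d+5}\,p(du,dy)\le L$ and $\frac1N\sum_i\mathbb E|y_i|^4\le L$.

Assumption (A1) is the regularity with which Park & Kong work. The spatial Lipschitz bounds are their (H3), in the form applied in their Eqs. (75) and (86), and both of their graphons are Lipschitz in the labels. Their implementation uses the direction $(x-y)/|x-y|$, which they treat as Lipschitz through the separation hypothesis (H2). We likewise treat only Lipschitz interactions.

Assumption (A2) is weaker than the square-exponential integrability used in their Eq. (84). The second-moment bound listed in their (H2) would not suffice for (1), as the remark in Section A.3.2 shows.

Under these assumptions, (2) and (3) have unique square-integrable solutions by the usual Picard iteration. From now on, $C$ denotes a constant that depends only on $d,L,T$ and may change between occurrences. Linear growth and Grönwall's inequality give

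$$\sup_{t\le T}\mathbb E|X(t)|^{d+5}\le C.\tag{5}$$

## A.3 PROOFS

### A.3.1 THE SECOND-MOMENT BOUND

*Proof of Proposition 3.1.* Step 1 removes the interaction, Steps 2–4 treat independent samples, and Step 5 combines the estimates.

**1. Coupling with Independent Copies.** Keep the flow $\rho$ fixed, and let $\bar Z_i=(U_i,\bar X_i)$ solve the SDE in (2), driven by $B_i$ and started at $(U_i,Y_i)$. These processes are independent. With $\rho$ fixed, the law of the solution depends linearly on the initial law, so

$$\frac1N\sum_i\mathrm{Law}(\bar Z_i)=\mathrm{Law}(Z).\tag{6}$$

Let $\rho_t^j:=\mathrm{Law}(\bar Z_j(t))$ and $\zeta_{ij}:=k_t(\bar Z_i,\bar Z_j)-\int k_t(\bar Z_i,z')\,\rho_t^j(dz')$. The noises cancel, and (6) gives

$$\frac d{dt}(X_i-\bar X_i)=\frac1N\sum_j\big[k_t(Z_i,Z_j)-k_t(\bar Z_i,\bar Z_j)\big]+\frac1N\sum_j\zeta_{ij}.\tag{7}$$

By (A1), the bracket has norm at most

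$$L|X_i-\bar X_i|+L|X_j-\bar X_j|+\frac{2L}N\big(1+|\bar X_i|+|\bar X_j|\big).$$

Set

$$D(t):=\frac1N\sum_i|X_i(t)-\bar X_i(t)|^2,\qquad R:=\int_0^T\frac1N\sum_i\Big(\Big|\frac1N\sum_j\zeta_{ij}\Big|^2+\frac{1+|\bar X_i|^2}{N^2}\Big)dt.$$

Integrating (7), squaring and averaging over $i$ gives $D(t)\le C\big(D(0)+R+\int_0^tD(s)\,ds\big)$. By Grönwall's inequality,

$$D(t)\le C\big(D(0)+R\big).\tag{8}$$

If $j\ne l$, then $\mathbb E\langle\zeta_{ij},\zeta_{il}\rangle=0$. Indeed, one of the two indices, say $j$, differs from $i$, and $\zeta_{ij}$ has mean zero given all copies other than $\bar Z_j$. Linear growth, (5) and (6) give $\sum_{i,j}\mathbb E|\zeta_{ij}|^2\le CN^2$. Finally, $D(0)$ is the average of the independent variables $|y_i-Y_i|^2$, whose second moments are bounded on average by (A2). Hence

$$\mathbb ER\le C/N,\qquad \mathbb ED(0)=\beta_N,\qquad \operatorname{Var}D(0)\le C/N.\tag{9}$$

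Now fix $t$ and write

$$\xi_i:=\bar X_i(t),\qquad\mu:=\hat\mu_t,\qquad\nu:=\frac1N\sum_i\delta_{\xi_i},\qquad F:=\mathcal W_2^2(\mu,\nu).$$

The $\xi_i$ are independent, and their laws average to $\mu$.

**2. Construction of a Test Function.** This step is deterministic. Take $\pi,\varphi,\Phi$ from Section A.1 for the pair $(\mu,\nu)$, and set

$$f(m):=\Phi(2m)-\Phi(0)-|m|^2.$$

Every $m\in\mathbb R^d$ is a midpoint $(x+y)/2$ with $y\in\partial\varphi(x)$, and

$$\nabla f(m)=2y-(x+y)=y-x.$$

For two such pairs, monotonicity of $\partial\varphi$ gives $\langle y-y',x-x'\rangle\ge0$. Therefore

$$|\nabla f(m)-\nabla f(m')|=|(y-y')-(x-x')|\le|(y-y')+(x-x')|=2|m-m'|.$$

Expand $f(y)$ and $f(x)$ to first order at $m$. Each remainder is at most $|y-x|^2/4$ in absolute value, so

$$f(y)-f(x)\ge\langle\nabla f(m),y-x\rangle-\tfrac12|y-x|^2=\tfrac12|y-x|^2.$$

Also $|\nabla f(0)|\le|\nabla f(m)|+2|m|\le2|x|+2|y|$. Integrating these two inequalities against $\pi$ gives

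$$F\le2\int f\,d(\nu-\mu),\qquad|\nabla f(0)|\le2M,\qquad\text{where }M:=1+\int|x|\,d(\mu+\nu).\tag{10}$$

**3. Estimation of the Mean.** To make $f$ square-integrable, we divide it by a weight:

$$q(x):=(1+|x|^2)^{(d+5)/4},\qquad g:=f/q,\qquad\eta:=q\cdot(\nu-\mu).$$

Then $F\le2\int g\,d\eta$. Since $f(0)=0$, $|\nabla f(0)|\le2M$ and $\nabla f$ is 2-Lipschitz, the product rule gives, almost everywhere,

$$|g|+|\nabla g|+|\nabla^2g|\le CM(1+|x|)^{-(d+1)/2}.$$

The right-hand side is bounded and square-integrable. So the locally Lipschitz map $\nabla g$ is $CM$-Lipschitz, and by Plancherel's theorem

$$\int(1+|\omega|^2)^2|\hat g(\omega)|^2\,d\omega\le CM^2.$$

Let $h:=N^{-1/d}$, and let $g_h$ be the convolution of $g$ with $\mathcal N(0,h^2I_d)$. The Gaussian is centered, so Taylor's formula gives $\|g-g_h\|_\infty\le CMh^2$. Fourier inversion gives

$$\Big|\int g_h\,d\eta\Big|\le C\int|\hat g(\omega)|\,|\hat\eta(\omega)|\,e^{-h^2|\omega|^2/2}\,d\omega.$$

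By Cauchy–Schwarz,

$$F\le CM\left[h^2\int q\,d(\mu+\nu)+\Big(\int|\hat\eta(\omega)|^2\frac{e^{-h^2|\omega|^2}}{(1+|\omega|^2)^2}\,d\omega\Big)^{1/2}\right].\tag{11}$$

The sample-dependent function $f$ no longer appears. By (5), $\int q^2d\mu\le C$, so Jensen's inequality bounds the second moments of $M$ and $\int q\,d(\mu+\nu)$ by $C$. Moreover, $\hat\eta(\omega)$ is the centered average of the independent variables $q(\xi_j)e^{-\mathrm i\langle\omega,\xi_j\rangle}$. Hence $\mathbb E|\hat\eta(\omega)|^2\le N^{-1}\int q^2d\mu\le C/N$.

Taking expectations in (11), with Cauchy–Schwarz and polar coordinates, we obtain

$$\mathbb EF\le Ch^2+\frac C{\sqrt N}\Big(1+\int_1^\infty s^{d-5}e^{-h^2s^2}\,ds\Big)^{1/2}\le Cr_N.\tag{12}$$

The last inequality holds because the integral is at most $C$ for $d\le3$, at most $C\log(e/h)$ for $d=4$, and at most $Ch^{4-d}$ for $d\ge5$.

**4. Estimation of the Variance.** By (5), $F$ is square-integrable. Write an optimal plan from $\nu$ to $\mu$ as $\frac1N\sum_i\delta_{\xi_i}\otimes\pi_i$, where the probability measures $\pi_i$ average to $\mu$. If $\xi_i$ is replaced by an independent copy $\xi_i'$, the same measures still define a plan. Therefore

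$$F^{(i)}-F\le\frac1N\int|\xi_i'-y|^2\,\pi_i(dy).$$

By Jensen's inequality,

$$\sum_i(F^{(i)}-F)_+^2\le\frac8{N^2}\sum_i|\xi_i'|^4+\frac8N\int|y|^4\,d\mu.$$

The Efron–Stein inequality now gives

$$\operatorname{Var}F\le\frac{16}N\int|y|^4\,d\mu\le\frac CN.\tag{13}$$

**5. Estimation of the Probability.** Put $G:=F+D(0)$. By the triangle inequality and (8), there is $C_0=C_0(d,L,T)$ such that

$$\mathcal W_2^2(\nu_t^N,\hat\mu_t)\le2D(t)+2F\le C_0(G+R).$$

By (9), (12) and (13), we have $\mathbb EG\le C(r_N+\beta_N)$ and $\operatorname{Var}G\le C/N$. For $K$ large enough, the condition $\epsilon\ge K(r_N+\beta_N)$ implies $C_0\mathbb EG\le\epsilon/3$. The inequalities of Chebyshev and Markov then yield

$$\mathbb P\big[\mathcal W_2^2(\nu_t^N,\hat\mu_t)\ge\epsilon\big]\le\mathbb P\Big[G-\mathbb EG\ge\frac\epsilon{3C_0}\Big]+\mathbb P\Big[R\ge\frac\epsilon{3C_0}\Big]\le\frac C{N\epsilon^2}+\frac C{N\epsilon}.$$

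No constant depends on $t$, so enlarging $K$ proves the first inequality in (4). The second follows from $\epsilon\ge r_N\ge N^{-1/2}$. $\square$

### A.3.2 THE ORIGINAL INEQUALITY AND ITS RANGE

*Proof of Proposition 3.2.* Choose $K'$ with $K(r_N+\beta_N)\le K'r_N$ for all $N$. Choose $w>0$ with $128w\mathfrak h<1$, so that the third term of (1) is positive. Take

$$\mathfrak c:=K'^2/2,\qquad\mathfrak A\ge\max\big(2\cdot72^4K,\ eK'^2\big).$$

This is compatible with the expression for $\mathfrak A$ in Park & Kong, which can be made arbitrarily large through its free constant $\mathfrak c_9$.

If $\epsilon\ge K'r_N$, then (4) bounds the probability by $\mathfrak A$ times the middle term of (1). This proves part 2, and part 1 for such $\epsilon$.

If $d\le4$ and $\epsilon<K'r_N$, then $N\epsilon^2\le K'^2\log(eN)$. Using $\log s\le\sqrt s$, we get

$$\mathfrak A\,\frac{e^{-N\epsilon^2/4\mathfrak c}}{\epsilon^2}\ge\frac{\mathfrak A\,N}{K'^2\sqrt{eN}\,\log(eN)}\ge\frac{\mathfrak A}{eK'^2}\ge1,$$

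so (1) holds in this case too. $\square$

*Proof of Proposition 3.3.* We use the standard volume bound for approximation by $N$ atoms. Take $b=-x$, $\psi_\alpha=0$, $\sigma_t=\sqrt2$ and $p=\mathrm{Unif}[0,1]\otimes\mathcal N(0,I_d)$. Then $\hat\mu_t=\mathcal N(0,I_d)$, whose density is at most one.

The balls of radius $a=N^{-1/d}/4$ around the atoms of $\nu_t^N$ have total $\hat\mu_t$-mass at most $N(2a)^d\le1/2$. Every transport plan therefore moves at least half of the mass by at least $a$, so

$$\mathcal W_2^2(\nu_t^N,\hat\mu_t)\ge a^2/2=N^{-2/d}/32.$$

At $\epsilon=N^{-2/d}/32$, the left-hand side of (1) equals one. For $d\ge5$, the quantity $N\epsilon^2$ grows like a positive power of $N$, so all three terms on the right tend to zero. $\square$

**Remark.** Second moments alone do not imply (1). Take $d=1$, $t=0$, scheme (A), and $\mathbb P[Y_i>s]=s^{-5/2}$ for $s\ge1$, so that $\mathbb EY_i^2=5$. If $\max_iY_i\ge4\sqrt N$, comparing second moments gives $\mathcal W_2(\nu_0^N,\hat\mu_0)\ge4-\sqrt5>1$. This event has probability asymptotic to $N^{-1/4}/32$, whereas the right-hand side of (1) at $\epsilon=1$ is $O(N^{-1/2})$.

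## A.4 THE EULER–MARUYAMA ALGORITHM

The proof also covers time discretization. Fix a time grid of mesh $\Delta\le1$, and let $\underline s$ be the last grid point not exceeding $s$. The Euler–Maruyama scheme evaluates the coefficients of (3) at $\underline s$. Let $a_i(s):=\int k_s(\bar Z_i(s),z')\,\rho_s(dz')$ be the drift of the $i$-th copy, and define

$$\chi_i(t):=y_i-Y_i+\int_0^t\big(a_i(\underline s)-a_i(s)\big)\,ds+\int_0^t(\sigma_{\underline s}-\sigma_s)\,dB_i(s),\qquad I:=\frac1N\sum_i\sup_{t\le T}|\chi_i(t)|^2.$$

Then $X_i(t)-\bar X_i(t)$ equals $\chi_i(t)$ plus the integral of the right-hand side of (7) evaluated at $\underline s$. Grönwall's inequality for $\sup_{s\le t}D(s)$ gives (8) with $I$ in place of $D(0)$, and with the integrand of $R$ evaluated at $\underline s$.

The $\chi_i$ are independent. Linear growth, (A2), (5) and Doob's inequality give $\frac1N\sum_i\mathbb E\sup_t|\chi_i(t)|^4\le C$, so $\operatorname{Var}I\le C/N$. Proposition 3.1 therefore holds for the discretized system with $\mathbb EI$ in place of $\beta_N$.

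To bound $\mathbb EI$, suppose in addition that $|\sigma_t-\sigma_s|\le L|t-s|^{1/2}$ and $|k_t-k_s|\le L(1+|x|+|y|)|t-s|^{1/2}$. Then

$$|a_i(\underline s)-a_i(s)|\le L|\bar X_i(s)-\bar X_i(\underline s)|+L\,\mathbb E|X(s)-X(\underline s)|+C\sqrt\Delta\,\big(1+|\bar X_i(s)|\big).$$

Since $\mathbb E|X(s)-X(\underline s)|^2\le C\Delta$, identity (6) and Doob's inequality give $\mathbb EI\le C(\beta_N+\Delta)$. Under this time regularity, Proposition 3.2 holds for the discretized sampler whenever $\Delta=O(r_N)$.
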